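\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\PH}{\hat{\mathbb{P}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\CSD}{\mathrm{CSD}}
\newcommand{\EOD}{\mathrm{EOD}}

\title{The Impact of Local Differential Privacy on Fairness:\\
A Short Proof by Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local differential privacy (LDP) lets individuals hide a sensitive attribute
from those who train machine learning (ML) models on their data. The noise
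changes the model, and with it the treatment of different groups. Makhlouf,
Stefanovi\'c, Arcolezi and Palamidessi described this effect for randomized
response in four theorems, which cover conditional statistical disparity,
statistical disparity with and without proxies, and equal opportunity
difference. Their proofs compute the private prediction case by case and then
compare formulas for the metrics. In this work, we derive all four theorems, at
full strength, from one observation: for each value of the non-sensitive
attributes, the two original and the two private predictions can be arranged in
a monotone sequence, with the original ones at the ends. This holds because an
affine function of one variable is monotone. Each theorem then follows in a few
lines. For equal opportunity difference we obtain a stronger conclusion, namely
that the metric does not change.
\end{abstract}

\section{Introduction}\label{sec:intro}

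A model that decides on loans or admissions is trained on records of people who
may not want to reveal their gender or ethnicity. LDP~\cite{kasi} allows each of
them to randomize that attribute before handing it over, and the basic way to
do so is randomized response (RR)~\cite{warner}. The resulting model is later
applied to true data. Does it treat the groups more equally than a model trained
without noise, or less?

Makhlouf, Stefanovi\'c, Arcolezi and Palamidessi~\cite{msap} answered this
question for a binary attribute and a learner that follows the majority of its
training data. Their main result consists of four theorems. RR moves conditional
statistical disparity towards zero and never past it. If the data favor the same
group throughout, the same is true of statistical disparity in the absence of
proxies, and a one-sided bound survives in their presence. Finally, if the labels
are reliable, the equal opportunity difference stays between zero and its
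original value.

Our contribution is a simpler proof of these four theorems. \emph{To compare
the two models, it is enough to know how their predictions are ordered, and there
is no need to compute them.} The order is given by Lemma~\ref{lem:order}, and the
theorems follow by subtracting or averaging its inequalities. The privacy level
enters only through the fact that RR reports the truth with probability at least
$1/2$. The explicit formulas of~\cite{msap} for statistical disparity come out as
a corollary. Theorems~\ref{th:csd}--\ref{th:eod} are numbered as in the arXiv
version of~\cite{msap}. Appendix~\ref{sec:proofs} contains the complete proofs,
which invoke no outside result.

\section{Related Work}\label{sec:related}

We review the work closest to ours and indicate which ideas we borrow.

\medskip\noindent\textbf{Central differential privacy.}
Bagdasaryan et al.~\cite{bagdasaryan} found experimentally that private training
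can cost underrepresented groups more accuracy than others. Mangold et
al.~\cite{mangold} bounded the difference in fairness between private and
non-private models. In both works the noise is added by a trusted learner.

\medskip\noindent\textbf{Local differential privacy.}
Mozannar et al.~\cite{mozannar} designed fair learners for privatized attributes,
and Arcolezi et al.~\cite{arcolezi} measured the effect of LDP on ordinary
learners. The setting, the assumptions and the theorems considered here are due to
Makhlouf et al.~\cite{msap}, whose proof is the only earlier one we know. It starts
from a linear identity (their Lemma~4.1), which we also use and rederive in one
line. It continues with a six-case description of the private prediction, an
enumeration of the possible pairs of predictions, three lemmas quantifying
statistical disparity, a lemma showing that RR preserves uniform discrimination,
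and further case analyses for the last two theorems. Our proof needs none of these
later steps.

More recently, Ghoukasian and Asoodeh~\cite{ga} showed that generalized RR does not
increase the gap between the label rates of the reported groups, and designed
mechanisms that minimize this gap. Liu et al.~\cite{liu} bounded the unfairness of
a fixed system whose inputs are privatized at decision time. These results concern
different quantities from those of~\cite{msap}, where the majority rule is trained
on reported groups and evaluated on true ones.

\medskip\noindent\textbf{Misclassified attributes.}
The idea that classification errors pull two proportions towards each other is
classical in statistics; see Bross~\cite{bross}. In fair ML, Lamy et
al.~\cite{lamy} treated noisy groups as mixtures of the true ones, and deduced that
the noise rescales the measured disparity of a fixed classifier.
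Lemma~\ref{lem:order} is an instance of this mixture idea. What we add is to apply
it to unnormalized vote margins, to carry the resulting order through the decision
threshold, and to observe that this suffices for all four theorems.

\section{Preliminaries and Notation}\label{sec:prelim}

We use the notation of~\cite{msap}. A record consists of a sensitive attribute
$A\in\{0,1\}$, a tuple $X$ of other attributes, and a true decision
$Y\in\{0,1\}$, where $1$ is the favorable outcome. We write $\overline a=1-a$.
Whenever a conditional probability appears, its conditioning event is understood
to have positive probability.

\subsection{The framework}

Two deterministic models are compared. The \emph{baseline model} $\mathcal M$
learns from records $(A,X,Y)$. The \emph{LDP model} $\mathcal M'$ learns from
records $(A',X,Y)$, where $A'$ is an obfuscated copy of $A$. Their predictions on
an input $(x,a)$ are $\hat Y^x_a$ and $\hat Y'^x_a$. Both are evaluated on true
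inputs, so that $\hat Y=\hat Y^X_A$ and $\hat Y'=\hat Y'^X_A$.

We write $\PH$ for the training frequencies and $\PP$ for the distribution on which
fairness is evaluated. Expectations $\EE$ and independence refer to $\PP$. The two
distributions may coincide, but the proofs do not require it.

\subsection{Local Differential Privacy}

\begin{definition}[$\varepsilon$-LDP]
A mechanism with discrete outputs is $\varepsilon$-LDP if changing its input
multiplies the probability of each output by at most $e^\varepsilon$.
\end{definition}

For $\varepsilon\ge0$, RR reports $A'=A$ with probability
$p=e^\varepsilon/(e^\varepsilon+1)\ge 1/2$, and $A'=1-A$ otherwise. As in the
analysis of~\cite{msap}, the obfuscated training frequencies are identified with
their expected values over this randomization:
\begin{equation}\label{eq:rr}
\PH[Y=y,X=x,A'=a]=p\,\PH[Y=y,X=x,A=a]+(1-p)\,\PH[Y=y,X=x,A=\overline a].
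\end{equation}
Section~\ref{sec:scope} shows that this convention cannot be dropped.

\subsection{Fairness}

We give each metric first by its definition and then in terms of the deterministic
predictions.
\begin{itemize}
\item \textbf{Statistical disparity (SD)}~\cite{dwork} compares acceptance rates:
\begin{align}
\SD&=\PP[\hat Y=1\mid A=1]-\PP[\hat Y=1\mid A=0]\notag\\
   &=\EE[\hat Y^X_1\mid A=1]-\EE[\hat Y^X_0\mid A=0].\label{eq:sd}
\end{align}
\item \textbf{Conditional statistical disparity (CSD)}~\cite{corbett} compares them
at a fixed $x$:
\begin{align}
\CSD_x&=\PP[\hat Y=1\mid X=x,A=1]-\PP[\hat Y=1\mid X=x,A=0]\notag\\
      &=\hat Y^x_1-\hat Y^x_0.\label{eq:csd}
\end{align}
\item \textbf{Equal opportunity difference (EOD)}~\cite{hardt} compares true
positive rates:
\begin{align}
\EOD&=\PP[\hat Y=1\mid Y=1,A=1]-\PP[\hat Y=1\mid Y=1,A=0]\notag\\
    &=\EE[\hat Y^X_1\mid Y=1,A=1]-\EE[\hat Y^X_0\mid Y=1,A=0].\label{eq:eod}
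\end{align}
\end{itemize}
Replacing $\hat Y$ by $\hat Y'$, while still conditioning on the true $A$, defines
$\SD'$, $\CSD'_x$ and $\EOD'$.

\section{Quantitative Analysis of the Impact of Privacy on Fairness}
\label{sec:analysis}

In this section we state the ordering lemma and then treat the metrics one at a
time. Table~\ref{tab:def} defines the margins by which favorable labels outnumber
unfavorable ones in the training data. Both models follow the majority, with ties
resolved favorably.

\begin{table}[ht]
\centering
\caption{Margins in the training data.}\label{tab:def}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\toprule
Original & $\Delta^x_a=\PH[Y=1,X=x,A=a]-\PH[Y=0,X=x,A=a]$\\
Original, normalized & $\Gamma^x_a=\PH[Y=1\mid X=x,A=a]-\PH[Y=0\mid X=x,A=a]$\\
Obfuscated & $\Delta'^x_a=\PH[Y=1,X=x,A'=a]-\PH[Y=0,X=x,A'=a]$\\
\bottomrule
\end{tabular}
\end{table}

\begin{assumption}[Baseline model]\label{as:base}
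$\hat Y^x_a=1$ if $\Delta^x_a\ge0$, and $\hat Y^x_a=0$ otherwise.
\end{assumption}

\begin{assumption}[LDP model]\label{as:ldp}
$\hat Y'^x_a=1$ if $\Delta'^x_a\ge0$, and $\hat Y'^x_a=0$ otherwise.
\end{assumption}

These two assumptions hold throughout. Since
$\Gamma^x_a=\Delta^x_a/\PH[X=x,A=a]$ has the sign of $\Delta^x_a$,
\begin{equation}\label{eq:gamma}
\hat Y^x_a=\mathbf 1[\Gamma^x_a\ge0].
\end{equation}
The following is the only lemma we need.

\begin{lemma}[Order of the predictions]\label{lem:order}
For every $x$, the sequence $\hat Y^x_0,\ \hat Y'^x_0,\ \hat Y'^x_1,\ \hat Y^x_1$
is monotone. In particular, it is constant if $\hat Y^x_0=\hat Y^x_1$, and whenever
$\hat Y^x_0\le\hat Y^x_1$ we have
\begin{equation}\label{eq:chain}
\hat Y^x_0\;\le\;\hat Y'^x_0\;\le\;\hat Y'^x_1\;\le\;\hat Y^x_1 .
\end{equation}
\end{lemma}

The reason is that the four margins are the values of the affine function
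$t\mapsto(1-t)\Delta^x_0+t\Delta^x_1$ at the points $0\le 1-p\le p\le1$, and
thresholding preserves order.

\subsection{Impact of LDP on conditional statistical disparity}

In the sequence of Lemma~\ref{lem:order}, $\CSD_x$ is the difference of the outer
terms and $\CSD'_x$ is the difference of the inner ones. This gives the first
theorem.

\begin{thm}[Impact of LDP on $\CSD_x$]\label{th:csd}
For every $x$:
\begin{enumerate}
\item if $\CSD_x>0$, then $0\le\CSD'_x\le\CSD_x$;
\item if $\CSD_x<0$, then $\CSD_x\le\CSD'_x\le0$;
\item if $\CSD_x=0$, then $\CSD'_x=0$.
\end{enumerate}
\end{thm}

\subsection{Impact of LDP on statistical disparity}

To average over $x$, we need the sequences to run in the same direction for all
$x$. This is the role of the next assumption of~\cite{msap}.

\begin{assumption}[Uniform discrimination]\label{as:uniform}
For each $a$, if $\Gamma^{x^*}_a>\Gamma^{x^*}_{\overline a}$ for some $x^*$, then
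$\Gamma^x_a\ge\Gamma^x_{\overline a}$ for all $x$.
\end{assumption}

Equivalently, either $\Gamma^x_0\le\Gamma^x_1$ for all $x$, or
$\Gamma^x_1\le\Gamma^x_0$ for all $x$.

\subsubsection{First scenario: $X\perp A$}

Without proxies, both groups average over the same distribution of $X$, so the
whole of~\eqref{eq:chain} passes to the acceptance rates.

\begin{thm}[Impact of LDP on SD, case $X\perp A$]\label{th:indep}
Under Assumption~\ref{as:uniform}, with $X$ and $A$ independent:
\begin{enumerate}
\item if $\SD>0$, then $0\le\SD'\le\SD$;
\item if $\SD<0$, then $\SD\le\SD'\le0$;
\item if $\SD=0$, then $\SD'=0$.
\end{enumerate}
\end{thm}

In~\cite{msap} this theorem is deduced from explicit formulas. We do not need them,
but they can be read off afterwards. We state them for data favoring group $1$;
for group $0$, exchange the indices and change the signs of $\SD$ and $\SD'$.

\begin{corollary}[Quantification of $\SD$ and $\SD'$]\label{cor:quant}
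If $X\perp A$ and $\Gamma^x_0\le\Gamma^x_1$ for all $x$, then
\begin{align*}
\SD&=\PP\bigl[\Delta^X_1\ge0>\Delta^X_0\bigr],\\
\SD'&=\PP\bigl[\Delta^X_1>0>\Delta^X_0,\ \
e^\varepsilon\ge-\Delta^X_0/\Delta^X_1,\ \
e^\varepsilon>-\Delta^X_1/\Delta^X_0\bigr].
\end{align*}
\end{corollary}

\subsubsection{Second scenario: $X\not\perp A$}

The first and last inequalities of~\eqref{eq:chain} each involve a single group.
They can therefore be averaged even when the groups have different distributions
of $X$.

\begin{thm}[Impact of LDP on SD, case $X\not\perp A$]\label{th:dep}
Under Assumption~\ref{as:uniform}, for any dependence between $X$ and $A$:
\begin{enumerate}
\item if $\Gamma^x_1>\Gamma^x_0$ for some $x$, then $\SD'\le\SD$;
\item if $\Gamma^x_1<\Gamma^x_0$ for some $x$, then $\SD\le\SD'$;
\item if $\Gamma^x_1=\Gamma^x_0$ for all $x$, then $\SD'=\SD$.
\end{enumerate}
\end{thm}

\subsubsection*{Discussion}

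The two scenarios differ only in the middle inequality of~\eqref{eq:chain}, the one
that compares the groups. Proxies may prevent it from passing to the averages, and
this is why $\SD$ and $\SD'$ can have opposite signs. Note also that the ends of a
monotone sequence determine its direction, and here the ends belong to the baseline
model. Hence we never have to check that the obfuscated data satisfy
Assumption~\ref{as:uniform}.

\subsection{Impact of LDP on equal opportunity difference}

The last theorem concerns labels that, given $X$, do not depend on the group.

\begin{assumption}[Reliable $Y$]\label{as:reliable}
For all $x$,
\[
\PH[Y=1\mid X=x,A=1]=\PH[Y=1\mid X=x,A=0].
\]
\end{assumption}

Makhlouf et al.\ write this condition on the data with the symbol $\PP$, which they
also use when computing $\Gamma$ on their datasets. If the training and evaluation
distributions are kept apart, it has to be read as above, since imposing it on
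$\PP$ alone makes the theorem false (Section~\ref{sec:scope}).

\begin{thm}[Impact of LDP on EOD]\label{th:eod}
Under Assumption~\ref{as:reliable}, the two models coincide and $\EOD'=\EOD$. In
particular:
\begin{enumerate}
\item if $\EOD>0$, then $0\le\EOD'\le\EOD$;
\item if $\EOD<0$, then $\EOD\le\EOD'\le0$;
\item if $\EOD=0$, then $\EOD'=0$.
\end{enumerate}
\end{thm}

The three items are the statement of~\cite{msap}. The proof given there replaces
$\PP[X=x\mid Y=1,A=a]$ by $\PP[X=x\mid Y=1]$. That step requires $X$ and $A$ to be
independent given $Y=1$, which reliability does not imply. Our proof avoids the
step. The lemma also handles this other independence condition.

\begin{proposition}\label{prop:eod}
Items 1--3 of Theorem~\ref{th:eod} remain true if Assumption~\ref{as:reliable} is
replaced by Assumption~\ref{as:uniform} together with the independence of $X$ and
$A$ given $Y=1$.
\end{proposition}

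\section{Examples and Discussion}\label{sec:examples}

Experiments on these theorems are reported in~\cite{msap}. Here we give only exact
calculations, none of which is used in the proofs.

\subsection{A synthetic dataset}

Table~\ref{tab:s5} illustrates Lemma~\ref{lem:order} on the dataset S5
of~\cite{msap}, with $\PP=\PH$. This dataset has $\Gamma^x_0\le\Gamma^x_1$ for all
$x$.

\begin{table}[ht]
\centering
\caption{Margins and predictions for S5, with $p=0.55$.}\label{tab:s5}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cccrrrrc}
\toprule
&\multicolumn{2}{c}{$\PP[X=x,A=a]$}&&&&&\\
$x$&$a=0$&$a=1$&$\Delta^x_0$&$\Delta'^x_0$&$\Delta'^x_1$&$\Delta^x_1$&
$\hat Y^x_0,\hat Y'^x_0,\hat Y'^x_1,\hat Y^x_1$\\
\midrule
0&0.03&0.27&$-0.030$&$-0.111$&$-0.129$&$-0.210$&$0,0,0,0$\\
1&0.44&0.20&$-0.100$&$0.008$&$0.032$&$0.140$&$0,1,1,1$\\
2&0.03&0.03&$0.030$&$0.030$&$0.030$&$0.030$&$1,1,1,1$\\
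\bottomrule
\end{tabular}
\end{table}

At $x=0$ the margins decrease, although $\Gamma^0_0=-1<-7/9=\Gamma^0_1$. Thus uniform
discrimination does not order the margins $\Delta$, which is why we fix the
direction only after thresholding. The predictions satisfy~\eqref{eq:chain} in
every row. Averaging them gives $\SD=0.46-0.06=0.40$ and $\SD'=0.46-0.94=-0.48$,
the change of sign observed in~\cite{msap}.

\subsection{Scope of the statements}\label{sec:scope}

\noindent\textbf{Expected frequencies.}
Take the two training records $(A,X,Y)=(1,x,1)$ and $(0,x,0)$, so that $\CSD_x=1$.
With probability $(1-p)^2$, RR flips both attributes, and the majority rule on the
resulting sample has conditional disparity $-1$. So Theorem~\ref{th:csd}, here as
in~\cite{msap}, concerns the frequencies~\eqref{eq:rr} and cannot hold for every
outcome of the noise. Jurek et al.~\cite{jurek} make the same distinction for
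misclassification in epidemiology.

\medskip\noindent\textbf{Reliable labels.}
Under $\PP$, let $A$ be uniform, let $X$ be binary with $\PP[X=1\mid A=1]=1/3$ and
$\PP[X=1\mid A=0]=2/3$, and let $Y$ be a fair coin independent of $(A,X)$. Then $Y$
is reliable under $\PP$, yet $X$ and $A$ are dependent given $Y=1$. Now train, with
$p=0.6$, on the five records
\[
(A,X,Y)=(1,1,1),\ (1,1,1),\ (0,1,0),\ (1,0,0),\ (0,0,0).
\]
The baseline model accepts exactly when $X=A=1$, and the LDP model exactly when
$X=1$. Hence $\EOD=1/3$ and $\EOD'=-1/3$. Reliability under $\PP$ alone is
therefore not enough for Theorem~\ref{th:eod}.

\section{Conclusion}\label{sec:conclusion}

The four theorems of Makhlouf et al.\ express one fact: RR places the two private
predictions between the two original ones and does not reverse their order.
Subtracting gives the result on CSD, averaging gives the two results on SD, and the
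case of equal ends gives the result on EOD. The argument relies on there being two
groups, whose mixtures form a line segment. It would be interesting to find a
substitute for this order when there are several sensitive attributes.

\appendix
\section{Appendix}

\subsection{Proofs}\label{sec:proofs}

Exchanging the names of the two groups preserves~\eqref{eq:rr} and all the
assumptions, and changes the sign of every metric. We refer to this as
\emph{symmetry}.

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Subtracting~\eqref{eq:rr} for $y=0$ from~\eqref{eq:rr} for $y=1$ gives
\begin{equation}\label{eq:mix}
\Delta'^x_a=p\,\Delta^x_a+(1-p)\,\Delta^x_{\overline a}.
\end{equation}
So $\Delta^x_0,\Delta'^x_0,\Delta'^x_1,\Delta^x_1$ are the values of
$t\mapsto(1-t)\Delta^x_0+t\Delta^x_1$ at $0\le1-p\le p\le1$. This function is affine,
hence monotone. Applying the nondecreasing map $u\mapsto\mathbf 1[u\ge0]$ to the four
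values gives the four predictions, which therefore form a monotone sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:csd}]
By symmetry, assume $\hat Y^x_0\le\hat Y^x_1$. Then~\eqref{eq:chain}
and~\eqref{eq:csd} give $0\le\CSD'_x\le\CSD_x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:indep}]
By Assumption~\ref{as:uniform} and symmetry, assume $\Gamma^x_0\le\Gamma^x_1$ for all
$x$. By~\eqref{eq:gamma}, $\hat Y^x_0\le\hat Y^x_1$, so~\eqref{eq:chain} holds for all
$x$. Hence
\[
\EE[\hat Y^X_0]\le\EE[\hat Y'^X_0]\le\EE[\hat Y'^X_1]\le\EE[\hat Y^X_1].
\]
Since $X\perp A$, the conditioning in~\eqref{eq:sd} can be dropped. Thus $\SD$ is the
difference of the outer terms and $\SD'$ that of the inner terms, and
$0\le\SD'\le\SD$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dep}]
In item~1, Assumption~\ref{as:uniform} gives $\Gamma^x_0\le\Gamma^x_1$ for all $x$,
so again~\eqref{eq:chain} holds for all $x$. By~\eqref{eq:sd},
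\[
\SD-\SD'=\EE[\hat Y^X_1-\hat Y'^X_1\mid A=1]+\EE[\hat Y'^X_0-\hat Y^X_0\mid A=0]\ge0.
\]
Item~2 follows by symmetry. In item~3, \eqref{eq:gamma} gives
$\hat Y^x_0=\hat Y^x_1$ for all $x$. Every sequence in Lemma~\ref{lem:order} is then
constant, so the two models coincide.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eod}]
Since $\Gamma^x_a=2\,\PH[Y=1\mid X=x,A=a]-1$, Assumption~\ref{as:reliable} says that
$\Gamma^x_0=\Gamma^x_1$ for all $x$. As just shown, the two models then coincide, and
so $\EOD'=\EOD$.
\end{proof}

This completes the proof of the four theorems. It remains to prove the two
supplementary statements.

\begin{proof}[Proof of Corollary~\ref{cor:quant}]
As in the proof of Theorem~\ref{th:indep}, $\SD=\EE[\hat Y^X_1-\hat Y^X_0]$ and
$\SD'=\EE[\hat Y'^X_1-\hat Y'^X_0]$, and both differences lie in $\{0,1\}$
by~\eqref{eq:chain}. Hence $\SD=\PP[\Delta^X_1\ge0>\Delta^X_0]$ and,
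by~\eqref{eq:mix},
\[
\SD'=\PP[\Delta'^X_1\ge0>\Delta'^X_0]
=\PP[e^\varepsilon\Delta^X_1+\Delta^X_0\ge0>\Delta^X_1+e^\varepsilon\Delta^X_0].
\]
On this event $\hat Y'^X_0=0$, so $\Delta^X_0<0$ by~\eqref{eq:chain}, and then its
first inequality forces $\Delta^X_1>0$. Given these signs, its two inequalities are
equivalent to the stated bounds on $e^\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eod}]
By~\eqref{eq:eod}, $\EOD$ and $\EOD'$ are the statistical disparities of the two
models under the evaluation distribution $\PP[\,\cdot\mid Y=1]$. Under this
distribution $X\perp A$, so Theorem~\ref{th:indep} applies.
\end{proof}

\end{document}
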